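\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RA}{R^{\mathrm{ALG}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\begin{document}
\title{The Optimal Price of Making Any Bandit Algorithm\\ Robust to Action Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K$-armed bandits in which instructions reach an agent over a channel with erasure probability $\epsilon$ and no feedback, and the agent repeats the last instruction it received. Hanna, Karakas, Yang and Fragouli showed that any bandit algorithm can be run over this channel at the price of a multiplicative factor in regret, which diverges as $\epsilon\to1$. We give a scheme whose expected regret over $T$ rounds, on every instance, is at most $1+\eta$ times that of the underlying algorithm plus $O\big(\frac1\eta\big(\frac{K}{1-\epsilon}+\frac{K\log T}{\sqrt{1-\epsilon}}\big)\big)$. We prove that both additive terms are necessary, even if an arbitrarily large constant factor is allowed. On top of UCB the scheme has regret $O\big(\frac{K}{1-\epsilon}+\sum_{i:\Delta_i>0}\frac{\log T}{\Delta_i}\big)$. We also show that erasures do not change the Lai--Robbins constant of Bernoulli bandits.
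\end{abstract}

\section{Introduction}

Multi-armed bandit (MAB) algorithms are often deployed far from the device that carries out their decisions. A learner chooses one of $K$ arms in each of $T$ rounds, and a drone or a medical micro-robot has to play it. Hanna, Karakas, Yang and Fragouli \cite{source} modeled this situation with an erasure channel. Each instruction is lost with probability $\epsilon$, in which case the agent keeps playing its previous arm. The learner sees all rewards but is never told which instructions arrived.

The main theorem of \cite{source} turns any MAB algorithm ALG into one that tolerates erasures. It repeats every instruction $\alpha=\lceil 2\log T/\log(1/\epsilon)\rceil$ times and obtains
\begin{equation}\label{eq:old}
\E[R_T]\le 2\alpha\,\RA_{\lceil T/\alpha\rceil}+\alpha+1,
\end{equation}
where $\RA_n$ bounds the erasure-free regret of ALG over $n$ rounds. A logarithmic regret bound thus grows by a factor of about $\alpha$, and a $\sqrt{KT}$ bound by about $\sqrt\alpha$. The same paper achieves an additive penalty, of order $K\log T/(1-\epsilon)$, for one purpose-built elimination algorithm. That result does not help a user whose algorithm exploits a prior, known structure among the arms, or low noise.

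This leaves two questions: (i) can every algorithm be protected at an additive price? (ii) If so, what is the smallest such price? To state the answers, let $\Delta_i$ be the gap of arm $i$, let $\RA$ be the erasure-free expected regret of ALG over $T$ rounds on the instance at hand, and put
\begin{equation}\label{eq:H}
\tau=\Big\lceil\frac1{1-\epsilon}\Big\rceil,\qquad
H=K\tau+\log T\sum_{i:\Delta_i>0}\min\Big\{\tau\Delta_i,\frac1{\Delta_i}\Big\}\ \le\ K\tau+K\sqrt\tau\log T .
\end{equation}

Our contributions are the following.
\begin{itemize}
\item Our main result (Theorem~\ref{thm:main}) is a scheme that, for every ALG and on every instance, achieves
\[
\E[R_T]\le \RA+O\big(\sqrt{\RA H}+H\big).
\]
The leading factor in \eqref{eq:old} becomes $1$. Although the scheme is generic, the coefficient of $K\log T$ is only $\sqrt\tau$, against $\tau$ for the elimination algorithm of \cite{source}.
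\item On top of UCB, the expected regret is $O(K\tau+\sum_{i:\Delta_i>0}\log T/\Delta_i)$, with no logarithm in the erasure term (Corollary~\ref{cor:ucb}). A separate policy, which does not know $\epsilon$, attains the exact Lai--Robbins constant (Theorem~\ref{thm:LR}).
\item We prove a matching lower bound (Theorem~\ref{thm:lb}). For $\epsilon\ge1/2$, large $T$ and any fixed multiplicative factor above $1$, the optimal additive price is $\Theta(K\tau+K\sqrt\tau\log T)$.
\end{itemize}

\subsection{Related Work}

{\bf MAB with Action Erasures.} Besides \eqref{eq:old}, \cite{source} proves a high-probability bound of $O(K\tau\log T+\sum_{i:\Delta_i>0}\log T/\Delta_i)$ for its Lingering Successive Arm Elimination (L-SAE) algorithm, and a lower bound of $\Omega(K\tau)$. The model is extended to several agents in \cite{multi}. The work in \cite{feedback} shows that erasure feedback improves the minimax regret by at most logarithmic factors. A journal article by the same authors \cite{journal} was not available to us, so our comparisons refer to \cite{source,multi,feedback}. Best-arm identification is studied under erasures in \cite{reddy} and over general memoryless channels in \cite{noisy}. The generic reductions in \cite{noisy} have multiplicative cost, and its additive bound concerns an elimination algorithm with an agent that executes coded plans. We know of no earlier generic additive reduction for the model of \cite{source}, and of no lower bound on its price beyond $\Omega(K\tau)$.

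{\bf Queues, Blocks and Implicit Feedback.} Serving a simulated algorithm from per-arm reward queues is an idea of Joulani, Gy\"orgy and Szepesv\'ari \cite{joulani}, developed for delayed rewards; see also \cite{mandel}. Sampling in growing blocks goes back at least to work on switching costs \cite{agrawal}. In those settings the learner knows which arm produced each reward, and obtaining that knowledge cheaply is our main task. Our sweeps discard the first half of each block, as L-SAE does. Implicit acknowledgments appear in remote control \cite{planchon}, where the transmitter observes the receiver's actions; we observe only noisy rewards from unknown distributions. The guess-then-verify structure of Section~\ref{sec:LR} follows double explore-then-commit \cite{jin}.

\subsection{Paper Organization}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:mot} explains the obstacles. Section~\ref{sec:queue} gives a first additive reduction, which Section~\ref{sec:main} refines into the optimal one. Section~\ref{sec:LR} treats the asymptotic constant and Section~\ref{sec:lb} proves the lower bound.

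\section{Problem Formulation}\label{sec:model}

\noindent{\bf Bandit Instance.} An instance $\nu$ consists of $K\ge2$ reward distributions on $[0,1]$ with means $\mu_i$. We write $\mu^\star=\max_i\mu_i$ and $\Delta_i=\mu^\star-\mu_i$. The horizon is $T\geq 2$. Logarithms are natural, $\kl(p,q)$ is the relative entropy between Bernoulli distributions, and $c$ denotes positive universal constants.

\noindent{\bf Channel and Agent.} The model is that of \cite{source}. In round $t$ the learner \emph{sends} an arm $a_t$. Independently of everything so far, the transmission is \emph{delivered} with probability $1-\epsilon>0$ and erased otherwise. The agent \emph{plays} $\tilde a_t=a_t$ after a delivery and $\tilde a_t=\tilde a_{t-1}$ after an erasure, with $\tilde a_0$ uniform on $[K]$. The learner observes only a reward $r_t$, drawn afresh from arm $\tilde a_t$. It knows $K$, $T$ and, except in Section~\ref{sec:LR}, $\epsilon$. We will often use $\epsilon^n\le e^{-n/\tau}$.

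\noindent{\bf Performance Metric.} The regret is $R_T=\sum_{t\le T}\Delta_{\tilde a_t}$. The underlying algorithm ALG is any randomized policy for the erasure-free problem with horizon $T$, and $\RA=\RA(\nu)$ is its expected regret in that problem.

We call $\Delta_{a_t}$ the \emph{cost} of round $t$. By the next lemma with $\phi(i)=\Delta_i$, expected regret and expected cost differ by at most $\tau$. It will therefore suffice to account for the arms that are sent.

\begin{lemma}\label{lem:sent}
For every policy and every $\phi:[K]\to[0,1]$,
\[
\Big|\E\sum_{t\le T}\phi(\tilde a_t)-\E\sum_{t\le T}\phi(a_t)\Big|\le\frac{\epsilon}{1-\epsilon}\le\tau .
\]
\end{lemma}
\noindent\textit{Proof.} Let $u_t=\E[\phi(\tilde a_t)]$. Then $u_t=(1-\epsilon)\E[\phi(a_t)]+\epsilon u_{t-1}$, so $u_t-\E[\phi(a_t)]=\frac{\epsilon}{1-\epsilon}(u_{t-1}-u_t)$. The sum over $t$ telescopes. \hfill$\blacksquare$

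\section{Motivation and Challenges}\label{sec:mot}

A single reward attributed to the wrong arm may cause an arbitrary algorithm to suffer linear regret. We therefore aim to attribute all rewards given to ALG correctly, except with probability $O(1/T)$.

\noindent{\bf Waiting Blindly.} Sending arm $i$ about $\tau\log T$ times achieves this confidence, at a cost of $\tau\Delta_i\log T$ per switch. Yet the instruction typically arrives within $\tau$ rounds.

\noindent{\bf Watching the Rewards.} Suppose the agent is known to be on a nearly optimal arm. If we send $i$ and the average reward falls, the instruction has arrived. Detecting a fall of size $\Delta_i$ takes about $\tau+\log T/\Delta_i^2$ rounds. The cheaper of waiting and watching costs about $\tau\Delta_i+\log T\min\{\tau\Delta_i,1/\Delta_i\}$, which explains \eqref{eq:H}. The hardest gap for the logarithmic term is $1/\sqrt\tau$.

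\noindent{\bf Finding the Reference Arm.} Watching requires a good reference arm, and we must find it before we can afford any blind wait. Low rewards while sending $i$ do not show that $i$ is bad, because the agent may be stuck on another arm. However, while an optimal arm is being sent, the mean reward can never \emph{decrease}, whatever the erasures are. We therefore eliminate an arm only after seeing a decrease within its own transmissions. Erasures can then postpone an elimination, but they cannot cause a wrong one.

\section{Queue-the-Rewards Module}\label{sec:queue}

Algorithm~\ref{alg:queue} keeps the rewards that repetition would throw away and hands them to ALG later. Its parameters are positive integers $w_1,\dots,w_K$, which may come from a preliminary stage, and two subroutines. The \emph{entry step} moves the agent to the requested arm, and the \emph{exit step} may move it away again.

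\begin{algorithm}
\caption{Queue-the-Rewards Module}\label{alg:queue}
\begin{itemize}
\item Initialize ALG and an empty first-in first-out queue for every arm.
\item Whenever ALG requests an arm $i$:
\begin{itemize}
\item If queue $i$ is empty, \emph{refill} it. The $j$-th refill of arm $i$ consists of the entry step, then $jw_i$ \emph{collection rounds} that send $i$ and append the reward to queue $i$, and then the exit step.
\item Remove the oldest reward from queue $i$ and give it to ALG. This takes no round.
\end{itemize}
\end{itemize}
\end{algorithm}

For the analysis we let a refill in progress at round $T$ finish, and start no further one. Let $f_i$ be the number of refills of arm $i$. A run is \emph{faithful} if the agent plays the sent arm in every collection round.

\begin{lemma}\label{lem:queue}
There are random variables $N_i\ge0$ with $\sum_i\Delta_i\E[N_i]=\RA$ such that, in every faithful run, arm $i$ has at most $N_i+f_iw_i$ collection rounds. Moreover, if the run is faithful on an event $G$ and $W=\E[\one_G\sum_i\Delta_iw_i]$, then
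\begin{equation}\label{eq:fw}
\E\Big[\one_G\sum_i\Delta_if_iw_i\Big]\le W+\sqrt{2\RA W}.
\end{equation}
\end{lemma}
\noindent\textit{Proof.} Draw in advance the random seed of ALG and, for each arm $i$, an i.i.d.\ reward sequence $X_{i,1},X_{i,2},\dots$. In a collection round of arm $i$ in which the agent plays $i$, use the next unused $X_{i,s}$ as the reward. Draw all other rewards separately. This does not change the law of the system.

Let $N_i$ be the number of pulls of $i$ when ALG is run for $T$ erasure-free rounds with this seed and these sequences. Then $\sum_i\Delta_i\E[N_i]=\RA$. When any refill starts, ALG has received fewer than $T$ rewards, and in a faithful run its history is a prefix of that erasure-free run. At the start of the last refill of $i$, all earlier rewards in queue $i$ have been consumed, so $N_i\ge w_if_i(f_i-1)/2$. Hence the number of collection rounds is $w_if_i(f_i+1)/2\le N_i+f_iw_i$, and $f_iw_i\le w_i+\sqrt{2N_iw_i}$. Multiplying by $\one_G\Delta_i$ and applying the Cauchy--Schwarz inequality gives \eqref{eq:fw}. \hfill$\blacksquare$

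\begin{theorem}\label{thm:blind}
Let $\alpha\ge1$ be an integer with $\epsilon^\alpha\le T^{-2}$. Run Algorithm~\ref{alg:queue} with $w_i=\alpha$, an entry step that sends $i$ for $\alpha$ rounds, and no exit step. With $W=\alpha\sum_i\Delta_i$, and for any initial arm of the agent, the expected cost is at most $\RA+3\sqrt{\RA W}+2W+1$.
\end{theorem}
\noindent\textit{Proof.} There are at most $T$ refills, so the run is faithful with probability at least $1-1/T$. Other runs contribute at most $1$ to the expected cost of the first $T$ rounds. A faithful run sends $i$ at most $N_i+2f_iw_i$ times. Apply \eqref{eq:fw}. \hfill$\blacksquare$

\noindent{\bf Observation.} The price is now additive, but $W$ can be of order $K\tau\log T$. If the channel provided feedback, the entry step could stop at the first delivery, as in \cite{feedback}. Taking $w_i=\tau$ would then give $W\le K\tau$. The next section determines how closely the rewards can substitute for this feedback.

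\section{The Watch-the-Rewards Module}\label{sec:main}

For $\epsilon<1/2$, the Watch-the-Rewards module is the scheme of Theorem~\ref{thm:blind} with $\alpha=\lceil3\log T\rceil$. For $\epsilon\ge1/2$, let $\ell$ be the smallest power of two with $\ell\ge3\log T$, and set
\[
\alpha=\tau\ell,\qquad \rho(n)=\sqrt{\ell/n},\qquad \gamma=\rho(\alpha)=1/\sqrt\tau,\qquad b=\tau\lceil2\log K\rceil .
\]
An \emph{$n$-sweep} of a set $A$ sends the arms of $A$ in turn, each for $2n$ rounds. The last $n$ rounds of arm $i$ are its \emph{measurement window}. We write $\hat\mu_i$ for their average reward and $M=\max_{i\in A}\hat\mu_i$. The \emph{winner} is the first arm attaining $M$.

Algorithm~\ref{alg:watch} begins with a calibration stage, which finds a home arm $h$, a level $\theta$ and the lengths $w_i$. A winner may owe its score to an earlier arm on which the agent was stuck. For this reason, short batches hold a runoff between the winner and its predecessors.

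\begin{algorithm}
\caption{Watch-the-Rewards Module ($\epsilon\ge1/2$)}\label{alg:watch}
\begin{itemize}
\item {\bf Calibration.} Set $A=[K]$. For batch $m=1,2,4,\dots,\ell/2$, with $n=m\tau$:
\begin{enumerate}
\item Perform an $n$-sweep of $A$.
\item The \emph{nominees} are the winner and the $\lfloor b/n\rfloor$ arms just before it in the sweep (all earlier arms, if there are fewer). If $n>b$, let $g$ be the winner. Otherwise hold a \emph{runoff}: send each nominee $2b$ times, and let $g$ be one with the best average over its last $b$ rounds. The runoff does not change $\hat\mu_i$ or $M$.
\item \emph{Test} each $i\in A$ with $\hat\mu_i<M-4\rho(n)$:
\begin{itemize}
\item Send $g$ for $n$ rounds. Then run $m$ \emph{trials}, each sending $g$ for $\tau$ rounds and then $i$ for $3\tau$ rounds.
\item The \emph{drop} of a trial is the average reward over the first $\tau$ of these $3\tau$ rounds minus that over the last $\tau$.
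\item If the average drop $D_i$ exceeds $8\rho(n)$, remove $i$ from $A$ and set $w_i=n$.
\end{itemize}
\end{enumerate}
Finally, perform an $\alpha$-sweep of $A$. Let $h$ be its winner, $\theta=M-3\gamma$ and $A^+=\{i\in A:\hat\mu_i\ge M-2\gamma\}$. Set $w_i=\alpha$ for $i\in A$, and send $h$ for $\alpha$ rounds.
\item {\bf Simulation.} Run Algorithm~\ref{alg:queue} with the following steps.
\begin{itemize}
\item For $i\in A$: enter by sending $i$ for $\alpha$ rounds. Exit by sending $h$ for $\alpha$ rounds if $i\notin A^+$, and do nothing if $i\in A^+$.
\item For $i\notin A$: work in consecutive windows of $w_i$ rounds. Enter by sending $i$ until a window has average reward below $\theta-\rho(w_i)$. Exit by sending $h$ until a window has average reward at least $\theta-\rho(w_i)$.
\end{itemize}
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $\epsilon\in[0,1)$, every algorithm ALG and every instance, Watch-the-Rewards on top of ALG satisfies
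\begin{equation}\label{eq:main}
\E[R_T]\le\RA+c\big(\sqrt{\RA H}+H\big),
\end{equation}
where $H$ is given by \eqref{eq:H} and $c$ is a universal constant.
\end{theorem}

\noindent\textit{Proof.} For $\epsilon<1/2$ the claim follows from Theorem~\ref{thm:blind} and Lemma~\ref{lem:sent}, since $\Delta_i\le\min\{\tau\Delta_i,1/\Delta_i\}$. It is trivial if $T<K\tau$ or if $T$ is below a universal constant. So let $\epsilon\ge1/2$, $K\tau\le T$ and $T$ be large.

\emph{Step 1: the good event.} We let the calibration and the last refill finish even if they pass round $T$, and afterwards send arbitrary arms at no charge. The total length of the runoffs is at most
\begin{equation}\label{eq:runoff}
\sum_{n=\tau,2\tau,4\tau,\dots;\ n\le b}2b\Big(\frac bn+1\Big)\le\frac{8b^2}{\tau}=O(\tau\log^2K)=O(K\tau).
\end{equation}
The whole calibration thus takes $O(K\alpha)=O(T\log T)$ rounds and ends before round $T^2$.

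A \emph{comb} is a set of rounds of the form $\bigcup_{j=0}^{m-1}\{s+4\tau j+1,\dots,s+4\tau j+\tau\}$. Let $G$ be the event that, within the first $T^2$ rounds, no $\alpha$ consecutive transmissions are all erased, and
\begin{equation}\label{eq:conc}
\Big|\frac1{|S|}\sum_{t\in S}(r_t-\mu_{\tilde a_t})\Big|\le\rho(|S|)\qquad\text{for every interval or comb }S .
\end{equation}
The terms $r_t-\mu_{\tilde a_t}$ are martingale differences with conditional range of length $1$, and there are at most $2T^4$ sets $S$. The Azuma--Hoeffding inequality gives
\[
\PP[G^c]\le T^2e^{-\ell}+4T^4e^{-2\ell}\le2/T .
\]

\emph{Step 2: the calibration is correct on $G$.} Consider the $3\tau$ rounds of a trial in which $i$ is sent. The agent plays some arm $j$ until the first delivery, and $i$ from then on. Let $u\ge v$ be the fractions of the first and of the last $\tau$ rounds that precede this delivery. If each reward is replaced by $\mu_{\tilde a_t}$, the drop becomes
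\begin{equation}\label{eq:drop}
(u-v)(\mu_j-\mu_i)\le\Delta_i .
\end{equation}
The first windows of the $m$ trials form a comb of size $n$, and so do the last windows. By \eqref{eq:conc}, $D_i$ is within $2\rho(n)$ of the average of the left side of \eqref{eq:drop} over the trials. Every removed arm therefore has $\Delta_i>6\rho(w_i)$. In particular, no optimal arm is removed.

In the final sweep each arm is delivered before its measurement window, so $|\hat\mu_i-\mu_i|\le\gamma$ for $i\in A$. Hence $\mu_h\ge M-\gamma$ and $\theta\ge\mu^\star-4\gamma$. Using $\gamma\le\rho(w_i)$ for the removed arms, we obtain
\begin{equation}\label{eq:classes}
\begin{aligned}
\mu_i&\ge\theta &&\text{for } i\in A^+, \text{ which includes } h,\\
\mu_i&<\mu_h &&\text{for } i\in A\setminus A^+,\\
\mu_i&<\theta-2\rho(w_i)&&\text{for } i\notin A .
\end{aligned}
\end{equation}

\emph{Step 3: each batch makes progress.} Call a trial \emph{sharp} if one of its transmissions of $g$ is delivered, the first $\tau$ transmissions of $i$ are erased, and one of the next $\tau$ is delivered. Since $\epsilon\ge1/2$, we have $\epsilon^\tau\ge\epsilon^{1+1/(1-\epsilon)}\ge1/8$. Trials are thus sharp independently, each with probability at least $(1-e^{-1})^2/8\ge1/25$.

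Fix an optimal arm $a^\star$, an arm $i$ and a batch $m\le\ell/2$. Let $B_{i,m}$ be the event that $i$ takes part in batch $m$ and one of the following occurs in that batch.
\begin{enumerate}
\item[(a)] In the sweep, the first $n$ transmissions of $i$, of $a^\star$, or of the first arm are all erased.
\item[(b)] For some measurement window, the preceding $\max\{n,b\}$ rounds lie in the sweep and are all erased; or the first $b$ transmissions of some nominee in the runoff are all erased.
\item[(c)] Arm $i$ is tested, and either the $n$ opening transmissions of $g$ are all erased or fewer than $m/50$ trials are sharp.
\end{enumerate}
The schedule of each sweep, runoff and test is fixed when it starts. Thus (a) has probability at most $3e^{-m}$. Since $\max\{n,b\}/\tau\ge m/2+\log K$, (b) has probability at most $2Ke^{-\max\{n,b\}/\tau}\le2e^{-m/2}$. By the Chernoff bound, (c) has probability at most $e^{-m}+e^{-m/200}$. Hence
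\begin{equation}\label{eq:B}
\PP[B_{i,m}]\le7e^{-m/200}.
\end{equation}

Suppose that $G\setminus B_{i,m}$ holds and $i$ takes part in batch $m$. Write $\rho=\rho(n)$. Since (a) fails, $|\hat\mu_i-\mu_i|\le\rho$ and $M\ge\mu^\star-\rho$.

We claim that the agent plays only nominees in the winner's measurement window. If the winner has at least $\lfloor b/n\rfloor$ predecessors, only nominees are sent in the $n+2n\lfloor b/n\rfloor\ge\max\{n,b\}$ rounds before that window. One of these transmissions is delivered because (b) fails. If it has fewer predecessors, all of them are nominees, and the sweep has a delivery in its first $n$ rounds because (a) fails. This proves the claim.

By \eqref{eq:conc}, some nominee then has mean at least $M-\rho$. If $n>b$, that nominee is $g$. Otherwise, since (b) fails, the runoff estimates every nominee within $\rho(b)\le\rho$. In both cases
\[
\mu_g\ge M-3\rho\ge\mu^\star-4\rho .
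\]
This has two consequences.
\begin{enumerate}
\item[(P1)] \emph{If $i$ is tested, then $\Delta_g<\Delta_i$.} Indeed, $\mu_i\le\hat\mu_i+\rho<M-3\rho\le\mu_g$.
\item[(P2)] \emph{If $\Delta_i>504\rho$, then $i$ is removed.} Here $\hat\mu_i<\mu^\star-5\rho\le M-4\rho$, so $i$ is tested. Also $\mu_g-\mu_i>500\rho$. Since (c) fails, the agent plays only $g$ and $i$ during the trials. The left side of \eqref{eq:drop} is therefore nonnegative in every trial, and equals $\mu_g-\mu_i$ in the sharp ones. Thus $D_i\ge(\mu_g-\mu_i)/50-2\rho>8\rho$.
\end{enumerate}

\emph{Step 4: the cost of the calibration.} Charge to arm $i$ its own rounds in each sweep and all rounds of its tests. These are at most $7m\tau$ rounds in batch $m$. By (P1), each costs at most $\Delta_i$ on $G\setminus B_{i,m}$. Treat the final sweep and the closing transmissions of $h$ as batch $m=\ell$, with $B_{i,\ell}=\emptyset$ and each round charged to the arm sent.

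If $i$ takes part in batch $m\ge2$ and $G\setminus B_{i,m/2}$ holds, then (P2) gives $m\tau\Delta_i^2\le c_0\ell$, where $c_0=2\cdot504^2$. On $G$, the charge to $i$ is therefore at most
\[
7\tau+7\sum_{m=2,4,\dots,\ell}m\tau\Big(\one_{B_{i,m}}+\one_{B_{i,m/2}}+\Delta_i\one\{m\tau\Delta_i^2\le c_0\ell\}\Big).
\]
By \eqref{eq:B}, the first two terms of the sum contribute $O(\tau)$ in expectation. The third vanishes if $\Delta_i=0$. Otherwise it is a geometric sum of order $\ell\min\{\tau\Delta_i,1/\Delta_i\}$. Let $C_{\rm cal}$ be the cost of the calibration. Summing over arms and adding \eqref{eq:runoff} gives $\E[\one_GC_{\rm cal}]\le cH$. Every arm $i$ is sent at least $w_i$ times during the calibration, so
\begin{equation}\label{eq:W}
W=\E\Big[\one_G\sum_i\Delta_iw_i\Big]\le\E[\one_GC_{\rm cal}]\le cH .
\end{equation}

\emph{Step 5: the simulation is faithful on $G$.} We show by induction that each refill starts with the agent on an arm of mean at least $\theta$. This holds at first, because the calibration leaves the agent on $h$.

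For $i\in A$, the entry step contains a delivery, so the collection rounds play $i$. The refill ends on $h$ or on $i\in A^+$, and both have mean at least $\theta$ by \eqref{eq:classes}.

For $i\notin A$, \eqref{eq:conc} and \eqref{eq:classes} show that a window played entirely on an arm of mean at least $\theta$ has average at least $\theta-\rho(w_i)$. A window played entirely on $i$ has average below $\theta-\rho(w_i)$. So the entry step cannot stop before a delivery, and it stops at the latest one window after the first window containing a delivery. The collection rounds therefore play $i$. The same two facts hold for the exit step, which thus leaves the agent on $h$.

Each step lasts at most $3\alpha$ rounds, and a refill that starts by round $T$ has at most $T+\alpha$ collection rounds. The induction therefore stays within the first $T^2$ rounds.

\emph{Step 6: the total cost.} On $G$, every round of an entry or exit step of arm $i$ costs at most $\Delta_i$, because by \eqref{eq:classes} we send $h$ only when $\mu_h>\mu_i$. For such a step, divide the rounds from its start into windows of length $w_i$, and let $V$ be the index of the first window with a delivery. As $w_i\ge\tau$, the mean of $V$ given the past is at most $1/(1-e^{-1})<2$. On $G$ the step takes at most $(V+1)w_i$ rounds. Summing over the steps that are started, their expected cost on $G$ is at most $6\,\E[\sum_i\Delta_if_iw_i]$.

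All refills but the last end by round $T$, so $\sum_if_iw_i\le T+\alpha$ always. The event $G^c$ therefore contributes at most $2(T+\alpha)/T=O(\tau)$ to the last expectation. Adding the calibration and the collection rounds, Lemma~\ref{lem:queue} gives
\[
\E\sum_{t\le T}\Delta_{a_t}\le T\,\PP[G^c]+\E[\one_GC_{\rm cal}]+\RA+7\big(W+\sqrt{2\RA W}\big)+O(\tau).
\]
Now \eqref{eq:W} and Lemma~\ref{lem:sent} yield \eqref{eq:main}. \hfill$\blacksquare$

The inequality of arithmetic and geometric means, together with \eqref{eq:H}, gives the following form of the bound.

\begin{corollary}\label{cor:eta}
For every ALG, every instance and all $\eta\in(0,1]$, Watch-the-Rewards satisfies
\[
\E[R_T]\le(1+\eta)\RA+\frac c\eta\Big(\frac K{1-\epsilon}+\frac{K\log T}{\sqrt{1-\epsilon}}\Big).
\]
\end{corollary}

UCB1 has $\RA\le\sum_{i:\Delta_i>0}\big(8\log T/\Delta_i+(1+\pi^2/3)\Delta_i\big)$ \cite[Theorem 1]{ucb}. Substituting this into \eqref{eq:main} gives the next corollary.

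\begin{corollary}\label{cor:ucb}
Watch-the-Rewards on top of UCB1 satisfies
\[
\E[R_T]\le c\Big(\frac K{1-\epsilon}+\sum_{i:\Delta_i>0}\frac{\log T}{\Delta_i}\Big).
\]
\end{corollary}

\noindent{\bf Observation.} For expected regret, Corollary~\ref{cor:ucb} removes the factor $\log T$ from the erasure term of L-SAE. Theorem~\ref{thm:main} also preserves the leading constant of ALG whenever $\RA/H\to\infty$. This does not cover logarithmic regret, which we treat next with a dedicated policy.

\section{The Guess-and-Verify Algorithm}\label{sec:LR}

Suppose every test of an arm starts with the agent on the apparently best arm $h$. Erasures then only mix in rewards of $h$, so they cannot make a better arm look worse than $h$. Algorithm~\ref{alg:LR} uses this fact to dispense with any waiting on the tested arm. It does not use $\epsilon$.

\begin{algorithm}
\caption{Guess-and-Verify}\label{alg:LR}
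Let $L=\log T$ and $n=\lceil L^2\rceil$.
\begin{enumerate}
\item Perform a $\lceil\sqrt L\rceil$-sweep of $[K]$ and let $h$ be its winner.
\item Send $h$ for $2n$ rounds. Let $\theta$ be the average of the last $n$ rewards minus $L^{-1/2}$.
\item For each $i\ne h$, send $h$ for $n$ rounds and then $i$ for up to $n$ rounds. Let $x_s$ be the average reward over the first $s$ of the latter rounds. Stop and discard $i$ as soon as $x_s<\theta$ and $s\,\kl(x_s,\theta)\ge\log(nT)$.
\item On the remaining arms, run UCB1 through the scheme of Theorem~\ref{thm:blind} with $\alpha=n$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:LR}
For every $\epsilon<1$ and every instance with $\mu^\star<1$, Algorithm~\ref{alg:LR} satisfies
\[
\limsup_{T\to\infty}\frac{\E[R_T]}{\log T}\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{\kl(\mu_i,\mu^\star)} .
\]
\end{theorem}
For Bernoulli rewards the right side is the constant of Lai and Robbins \cite{lai}, which is optimal even without erasures.

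\noindent\textit{Proof.} In this proof, asymptotic notation may depend on $\epsilon$ and the instance. By Lemma~\ref{lem:sent} it suffices to bound the cost. By Hoeffding's inequality and the bound on runs of erasures, $h$ is optimal with probability $1-e^{-\Omega(\sqrt L)}$. Likewise, with probability $1-O(T^{-2})$, we have $\mu_h-2L^{-1/2}\le\theta\le\mu_h$ and the agent is on $h$ each time line 3 begins sending an arm $i$.

Suppose these conditions hold when an optimal arm $i$ begins to be sent. Given the past and the erasures, the rewards while $i$ is sent are independent, lie in $[0,1]$, and have means at least $\theta$. The relative-entropy form of Hoeffding's inequality \cite[Theorem 1]{hoeffding} gives $\PP[x_s\le x]\le e^{-s\,\kl(x,\theta)}$ for $0\le x<\theta$. So each $s\le n$ triggers a discard with probability at most $1/(nT)$. Altogether, an optimal arm is discarded with probability $O(1/T)$.

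Now suppose $h$ is optimal and $\theta$ is in the above range. Fix $\xi>0$ smaller than every positive gap. For a suboptimal arm $i$, put $s_i=\lceil(1+\xi)L/\kl(\mu_i+\xi,\mu^\star)\rceil$. For large $T$ we have $s_i\le n$, and, by continuity and monotonicity of $\kl$, the condition $x_{s_i}\le\mu_i+\xi$ triggers a discard. If one of the first $\lfloor\xi s_i/2\rfloor$ transmissions of $i$ is delivered, the conditional mean of $x_{s_i}$ is at most $\mu_i+\xi/2$. Hence $i$ survives $s_i$ rounds with probability at most
\[
\epsilon^{\lfloor\xi s_i/2\rfloor}+e^{-s_i\xi^2/2}=T^{-\Omega(1)} .
\]

Thus, with probability $1-e^{-\Omega(\sqrt L)}$, lines 1--3 cost at most $O(\sqrt L)+\sum_{i:\Delta_i>0}\Delta_is_i$ and leave only optimal arms, so that line 4 costs nothing. In every case lines 1--3 cost $O(L^2)$. For large $T$ we have $\epsilon^n\le T^{-2}$, so by Theorem~\ref{thm:blind} line 4 has conditional expected cost $O(L^2)$ whenever an optimal arm remains. The exceptional cases therefore contribute $e^{-\Omega(\sqrt L)}O(L^2)+T\cdot O(1/T)=O(1)$. Divide by $L$, let $T\to\infty$, and then let $\xi\to0$. \hfill$\blacksquare$

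\section{Lower Bound}\label{sec:lb}

We now show that both additive terms in Corollary~\ref{cor:eta} are needed. The bound applies to all policies over the erasure channel, whether or not they simulate ALG.

Let $\mathrm{ALG}_0$ visit arms $2,\dots,K$ in order, staying on each until it returns a reward below $1$, and then play arm $1$ forever. We use two families of instances.
\begin{itemize}
\item In $\nu_i^{\rm det}$, for $i\in[K]$, arm $i$ always pays $1$ and the other arms always pay $0$.
\item Fix $\Delta\in(0,1/4]$. In $\nu_1$, arm $1$ is Bernoulli$(1/2)$ and the other arms are Bernoulli$(1/2-\Delta)$. For $i\ge2$, $\nu_i$ agrees with $\nu_1$ except that arm $i$ always pays $1$.
\end{itemize}
On each of these instances, $\mathrm{ALG}_0$ pulls every suboptimal arm at most twice in expectation. Its erasure-free regret is therefore at most $2K$.

\begin{theorem}\label{thm:lb}
There are universal constants $c,T_0>0$ such that the following holds for $\epsilon\ge1/2$, $T\ge\max\{(K\tau)^2,T_0\}$, $\Delta\in(0,1/4]$ and every policy $\pi$ over the erasure channel.
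\begin{enumerate}
\item[(i)] For some $i$, $\E[R_T(\pi,\nu_i^{\rm det})]\ge cK\tau$.
\item[(ii)] If $\E[R_T(\pi,\nu_i)]\le T^{3/4}$ for all $i\ge2$, then
\[
\E[R_T(\pi,\nu_1)]\ge cK\log T\,\min\{\tau\Delta,1/\Delta\}.
\]
\end{enumerate}
\end{theorem}
Part (i) is Theorem 3 of \cite{source}, and we include a short proof for completeness. Part (ii) matches the logarithmic term of $H$ at every common gap $\Delta\le 1/4$.

\noindent\textit{Proof.} (i) Let $t_0=\lfloor K/(4(1-\epsilon))\rfloor$, so $1\le t_0\le T$. Run $\pi$ for $t_0$ rounds with all rewards equal to $0$. The expected number of distinct arms played is at most $1+t_0(1-\epsilon)\le3K/4$. Some arm $i$ thus remains unplayed with probability at least $1/4$. The run on $\nu_i^{\rm det}$ coincides with this one until $i$ is first played, so its expected regret is at least $t_0/4\ge cK\tau$.

(ii) Fix $i\ge2$. Let $P$ and $P_i$ be the laws of the transcript $z=(a_t,r_t)_{t\le T}$ under $\nu_1$ and $\nu_i$. Let $S_i(z)$ be the number of times $i$ is sent, and let $n_i$ be the expected number of times it is played under $\nu_1$. Introduce an \emph{auxiliary agent} that starts on a uniform arm other than $i$ and treats every instruction $i$ as erased. Let $Q$ be the law of the transcript with this agent on $\nu_1$. We compare $P$ with $P_i$ through $Q$.

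First, for every $z$,
\begin{equation}\label{eq:dom}
P_i(z)\ge\tfrac12\,\epsilon^{S_i(z)}Q(z).
\end{equation}
To see this, write each probability as the product of the policy's action probabilities along $z$, which are common to both, and the likelihood of the rewards averaged over the initial arm and the erasure pattern. In $P_i(z)$, keep only the terms in which $\tilde a_0\ne i$ and all $S_i(z)$ transmissions of $i$ are erased. They have total weight $(1-1/K)\epsilon^{S_i(z)}$. Conditioned on these terms, the played arms have the same law as those of the auxiliary agent. They never include $i$, the only arm on which $\nu_i$ and $\nu_1$ differ. This proves \eqref{eq:dom}.

Second,
\begin{equation}\label{eq:PQ}
\KL(P\|Q)\le4\Delta^2n_i .
\end{equation}
To see this, couple the initial arms $\tilde a_0$ and $\tilde a_0'$ of the true and auxiliary agents so that they agree unless $\tilde a_0=i$. In both systems, add this pair and the erasure pattern to the transcript, which can only increase the divergence. The arms $\tilde a_t$ and $\tilde a_t'$ prescribed by the two agent rules are then functions of the augmented history, and they agree unless $\tilde a_t=i$. By the chain rule, the augmented divergence is
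\[
\E_{\nu_1}\sum_{t\le T}\kl(\mu_{\tilde a_t},\mu_{\tilde a'_t})\le n_i\,\kl(\tfrac12-\Delta,\tfrac12)\le4\Delta^2n_i .
\]

Lemma~\ref{lem:sent} gives $\E_P[S_i]\le n_i+\epsilon/(1-\epsilon)$. Also $\log(1/\epsilon)\le(1-\epsilon)/\epsilon\le4/\tau$. Combining these with \eqref{eq:dom} and \eqref{eq:PQ},
\begin{equation}\label{eq:KL}
\KL(P\|P_i)\le\KL(P\|Q)+\log(1/\epsilon)\,\E_P[S_i]+\log2\le4\Big(\Delta^2+\frac1\tau\Big)n_i+2 .
\end{equation}

Suppose $n_i\le T^{3/4}$ and let $E=\{S_i\ge T/2\}$. Markov's inequality and $\tau\le\sqrt T$ give $P(E)\le4T^{-1/4}$. Under $\nu_i$, all other arms have gap at least $1/2$. Lemma~\ref{lem:sent} then gives $\E_{P_i}[T-S_i]\le2T^{3/4}+\tau$, so $P_i(E^c)\le6T^{-1/4}$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{book} states that $P(E)+P_i(E^c)\ge\frac12e^{-\KL(P\|P_i)}$. Hence $\KL(P\|P_i)\ge\frac14\log T-\log20$, and for $T\ge T_0$ inequality \eqref{eq:KL} yields
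\[
n_i\ge\frac{c\log T}{\Delta^2+1/\tau}.
\]
This also holds if $n_i>T^{3/4}$, since $T^{3/4}\ge\frac14\tau\log T$. The claim follows from $\E[R_T(\pi,\nu_1)]=\Delta\sum_{i\ge2}n_i$. \hfill$\blacksquare$

\begin{corollary}\label{cor:price}
For every $C>1$ there is $T_C$ such that, for $\epsilon\ge1/2$ and $T\ge\max\{(K\tau)^2,T_C\}$,
\[
\sup_{\mathrm{ALG}}\ \inf_\pi\ \sup_\nu\ \Big(\E[R_T(\pi,\nu)]-C\,\RA(\nu)\Big)=\Theta\Big(\frac K{1-\epsilon}+\frac{K\log T}{\sqrt{1-\epsilon}}\Big),
\]
with implied constants depending only on $C$.
\end{corollary}
\noindent\textit{Proof.} The upper bound is Corollary~\ref{cor:eta} with $\eta=\min\{1,C-1\}$. For the lower bound, take $\mathrm{ALG}_0$ and $\Delta=1/(4\sqrt\tau)$. Since $T^{3/4}\ge\frac14K\tau\log T$, Theorem~\ref{thm:lb} gives, for every $\pi$, an instance on which its regret is at least $cK(\tau+\sqrt\tau\log T)$ while $\RA\le2K$. For $T\ge T_C$, the subtracted term $2CK$ is at most half of this. \hfill$\blacksquare$

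\noindent{\bf Observation.} With erasure feedback, the quantity in Corollary~\ref{cor:price} is $O(K/(1-\epsilon))$, by the observation in Section~\ref{sec:queue}. The term $K\log T/\sqrt{1-\epsilon}$ is therefore what a generic scheme pays for having no feedback. We do not know whether the cross term $\sqrt{\RA H}$ in Theorem~\ref{thm:main}, which matters only as $C$ approaches $1$, can be reduced.

\end{document}
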